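# Secure Learning with Polynomial Generative Models: How Much Nonlinearity Does Secrecy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Gaussian random fields have been proposed as encoders for the Gaussian wiretap channel. This work asks what secrecy rate the best polynomial model of a given order $\lambda$ can reach. Only the dependence on the private random labels is restricted. The coefficients may depend on the message in any way.

We prove that linear models have zero secrecy capacity, that quadratic models have positive secrecy capacity, and that no finite order reaches Wyner's limit. Up to a polynomial factor in $\lambda$, the gap to this limit is $2^{-\lambda t_2/\log(1+t_2)}$, where $t_2$ is the signal-to-noise ratio (SNR) of the eavesdropper. A Gaussian random field attains this exponent, which is therefore optimal among all polynomial models. The converse rests on a dimension-free floor for the minimum mean squared error (MMSE) of low-degree polynomials.

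**Index Terms.** Nonlinear generative models, Gaussian random fields, wiretap channel, secrecy capacity, random restrictions.

## I. Introduction

Polynomials of binary labels entered coding theory through spin glasses. Sourlas used them for error correction [3], and Fyodorov later studied encryption by a nonlinear Gaussian field on the sphere [4]. Bereyhi, Loureiro, Krzakala, Müller and Schulz-Baldes connected these ideas to the wiretap channel [1], [2]. Their replica analysis suggests two principles: linear fields cannot hide their input, and fields of some fixed order, conjecturally three, achieve Wyner's secrecy capacity [5], [6].

Both principles concern one random ensemble, and they leave open whether the order itself is what matters. A carefully designed linear model might be secure. A sparse or spatially coupled model might outperform every Gaussian field of its order. We therefore treat the order as a resource and ask: *what is the secrecy capacity of the class of all generative models of order $\lambda$?*

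### A. Contributions and Tools

Let $C_\lambda$ denote this capacity and $C_{\rm W}$ Wyner's limit. Our findings are as follows.

- Secrecy begins exactly at order two: $C_1=0<C_2$.
- The gap $C_{\rm W}-C_\lambda$ is positive for every $\lambda$, and we determine its exact exponential rate of decay.
- Gaussian fields that are linear in the message labels and of pure order $\lambda$ in the random labels attain this rate, with strong secrecy.

The first principle of [1] thus holds far beyond Gaussian fields. The second holds for the best models only in the limit of large order.

We do not use the replica method. The converse combines random restrictions with a genie-aided estimation bound. The linear case uses transportation inequalities and an identifiability lemma. Achievability follows from a truncated second moment.

### B. Notation

Logarithms are natural, rates are in nats, and $\mathcal C(t)=\frac12\log(1+t)$. For $u,v\in\mathbb R^L$, we write $\langle u;v\rangle=u^{\mathsf T}v/L$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. Projections are orthogonal, and $P^\perp=I-P$. Noise vectors $w$ are standard Gaussian.

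Every map $f:\{\pm1\}^L\to\mathbb R^N$ has a unique expansion
$$f(r)=\sum_{S\subseteq[L]}\hat f(S)\prod_{k\in S}r_k .$$
Its degree is the largest $|S|$ with $\hat f(S)\ne0$, and $\operatorname{Var}f=\sum_{S\neq\emptyset}\|\hat f(S)\|^2$.

## II. Statement of the Problem

A transmitter holds a uniform message $M$ with $\lceil e^{NR}\rceil$ values. It draws an independent uniform vector $r\in\{\pm1\}^L$, which we call the *key* and which is shared with nobody. It sends
$$x=f_M(r)\in\mathbb R^N,\qquad \mathbb E\|x\|^2\le N .$$
The maps $f_m$ are public. The legitimate terminal ($i=1$) and the eavesdropper ($i=2$) observe
$$y_i=\sqrt{t_i}\,x+w_i,\qquad t_1>t_2>0 .$$
Wyner's limit for this channel is $C_{\rm W}=\mathcal C(t_1)-\mathcal C(t_2)$ [6].

**Definition 1 (Order).** The model has order $\lambda$ if every $f_m$ has degree at most $\lambda$.

**Example 1 (Linear model).** Order one means $x=c_M+B_Mr$. Both the codebook $\{c_m\}$ and the matrices $\{B_m\}$ are arbitrary.

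**Example 2 (Gaussian field).** The pure field $\mathcal V$ of order $\lambda$ has independent centered Gaussian coordinates with $\mathbb E\,\mathcal V_n(u)\mathcal V_n(v)=\langle u;v\rangle^\lambda$. The scheme of [1, Sec. V-A] applies it to a public permutation of the message and key labels. Each realization of that scheme has order $\lambda$.

**Definition 2 (Secrecy capacity of order $\lambda$).** The capacity $C_\lambda$ is the supremum of the rates $R$ for which there are models of order $\lambda$, indexed by $N$, such that

- $M$ can be decoded from $y_1$ with vanishing error probability;
- $I(M;y_2)=o(N)$;
- the key load $L/N$ is bounded.

Bounded load is the regime of [1]. The bound may be arbitrarily large.

### A. Inference over the Gaussian Channel

For a single map $f$ and $y=\sqrt t f(r)+w$, define
$$\mathcal I_f(t)=I(r;y),\qquad \mathcal M_f(t)=\mathbb E\|f(r)-\mathbb E[f(r)|y]\|^2 .$$
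The function $\mathcal M_f$ is nonincreasing, and $\mathcal I_f'=\mathcal M_f/2$ [7].

If $X$ lies in a $k$-dimensional subspace and has total variance at most $v$, then
$$I(X;\sqrt tX+w)\le\frac k2\log\Big(1+\frac{tv}k\Big)\le\frac12\min\{tv,\sqrt{tkv}\}.\tag{1}$$
The MMSE of one uniform sign at SNR $s$ equals $e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\,g)$, with $g\sim\mathcal N(0,1)$. Since $\cosh a\le e^{a^2/2}$, it is at least
$$\psi(s):=e^{-s/2}/\sqrt{1+s}.\tag{2}$$

### B. Some Earlier Studies

The closest works are [1], [2], whose secrecy arguments are stated there to be heuristic. Bloch and Kliewer [8] constrain the amount and the quality of the encoder's randomness, rather than the way it enters the codeword. Ruzomberka *et al.* [9] show that binary linear codes can miss the semantic-secrecy capacity of an adversarial wiretap channel. Linearity over $\mathbb F_2$ is a different restriction, since a long parity has a large real degree.

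Our question has relatives in three other areas:

- the logarithmic trade-off between parity-check density and gap to capacity [10];
- the inability of low-sensitivity maps to sample good codes [11];
- the degree required by randomizing polynomials [12].

We borrow several ideas. Optimal wiretap codes were described through their MMSE curves by Bustin *et al.* [13]. Deriving secrecy from channel resolvability is standard [14], as are truncated second moments for spiked tensors [15] and random restrictions [16]. Lemma 3 is a robust, dimension-free version, for signs, of identifiability in independent component analysis [17]. We know of no earlier study of $C_\lambda$.

## III. The Cost of a Finite Order

### A. Main Results

Define
$$\varepsilon_\lambda=2^{-\lambda t_2/\log(1+t_2)} .$$

**Theorem 1.** For all $t_1>t_2>0$:

1. $C_1=0$.
2. $C_\lambda>0$ for every $\lambda\ge2$.
3. There are $c,c'>0$, depending only on $t_1$ and $t_2$, such that for every $\lambda\ge1$,
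$$c\,\lambda^{-15}\varepsilon_\lambda\;\le\; C_{\rm W}-C_\lambda\;\le\; c'\varepsilon_\lambda .\tag{3}$$

Parts 1 and 2 and the upper bound in (3) are proved in Section IV. The lower bound is proved in Section V. Inverting (3) gives the following.

**Corollary 1.** As $\Delta\downarrow0$, the least order for which $C_\lambda\ge C_{\rm W}-\Delta$ is
$$\frac{\log(1+t_2)}{t_2}\,\log_2\frac1\Delta+O\Big(\log\log\frac1\Delta\Big).$$

The exponent has a simple interpretation. A nearly optimal key must fill the eavesdropper's channel, which takes $N\mathcal C(t_2)/\log2$ labels. It must also be almost decodable from $y_2$ once the message is known. A polynomial of degree $\lambda$ has total influence at most $\lambda N$, so each of these labels receives an average energy of at most
$$\theta_0=\lambda\log2/\mathcal C(t_2).$$
A label with this energy is misread with probability about $e^{-t_2\theta_0/2}=\varepsilon_\lambda$.

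### B. An Error Floor for Polynomial Models

This interpretation is not a proof. The key may be highly redundant, and uncertainty about the key need not be uncertainty about the transmitted signal. The next inequality overcomes both difficulties.

**Proposition 1 (MMSE floor).** Let $f:\{\pm1\}^L\to\mathbb R^N$ have degree at most $\lambda$, with $L$ and $N$ arbitrary. For all $t>0$ and $\theta\ge12$,
$$\mathcal I_f(t)\le\lambda\operatorname{Var}f\left(\frac{\log2}{\theta}+\frac{1+20t}{\theta^2}\right)+\frac{6t\lambda\theta^{11}}{\psi(t\theta+t)}\,\mathcal M_f(t).\tag{4}$$

*Proof.* See Appendix A. ∎

## IV. From Linear to Higher-Order Models

### A. Linear Generative Models

**Proposition 2.** Let $x=c_M+B_Mr$, with $\mathbb E\|x\|^2\le N$ and $L=O(N)$. If $I(M;y_2)=o(N)$, then $I(M;y_1)=o(N)$.

*Proof.* See Appendix B. ∎

Fano's inequality now gives $C_1=0$. A linear model that hides its message at one positive SNR hides it at every finite SNR.

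### B. Quadratic Generative Models

We first record two identities that serve all orders. At SNR $t$, let $p(y|x)$ be the channel density and $q$ the density of $\mathcal N(0,(1+t)I_N)$. Put $Z(x)=p(y|x)/q(y)$.

**Lemma 1.** Let the pairs $(x_n,x_n')$, $n\le N$, be independent and jointly Gaussian, with standard marginals and correlation $\phi$. Let $y=\sqrt t\,x+w$. Then
$$\mathbb E Z(x')=\Big(1-\frac{t\phi}{1+t}\Big)^{-N}\le e^{Nt|\phi|},\tag{5}$$
$$\mathbb E\sqrt{Z(x')/Z(x)}=\Big(1+\frac{t(1-\phi)}2\Big)^{-N/2}.\tag{6}$$

*Proof.* It suffices to take $N=1$. Put $\rho=t/(1+t)$ and $\bar y=y/\sqrt{1+t}$. Mehler's formula gives $Z(x')=\sum_k\rho^{k/2}h_k(x')h_k(\bar y)$ in orthonormal Hermite polynomials. The correlation of $x'$ and $\bar y$ is $\sqrt\rho\,\phi$, so $\mathbb EZ(x')=\sum_k(\rho\phi)^k$. The inequality follows from $-\log(1-\rho\phi)\le\rho|\phi|/(1-\rho)$.

Given $x$ and $x'$, the expectation in (6) is $e^{-t(x-x')^2/8}$. Integrating over $x-x'\sim\mathcal N(0,2-2\phi)$ completes the proof. ∎

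Now let $y=\sqrt t\,\mathcal V(r)+w$ for a pure field on $\{\pm1\}^L$. The marginal density of $y$ is $q$. Define
$$\mathcal D_N(t)=I(\mathcal V;y)=\mathbb E\,D(p_{y|\mathcal V}\|q)=\mathbb E\log\Big[2^{-L}\sum_uZ(\mathcal V(u))\Big].\tag{7}$$
By data processing, $\mathcal D_N$ is nondecreasing in $t$. The chain rule gives
$$\mathcal D_N(t)=N\mathcal C(t)-I(r;y|\mathcal V)\ge N\mathcal C(t)-L\log2.\tag{8}$$

**Proposition 3.** $C_2>0$.

*Proof.* Take the pure quadratic field with $n$ outputs and $\lceil\mu n\rceil$ labels, where $0<\mu\log2<\mathcal C(t_2)$. Jensen's inequality and (5) give
$$\mathcal D_n(t)\le\log\mathbb E\,e^{nt\langle r;u\rangle^2}$$
for independent uniform $r$ and $u$. By Hoeffding's inequality, this is bounded in $n$ when $t\le\mu/4$. Together with (8), this shows that
$$t^\star=\sup\{t:\mathcal D_n(t)=o(n)\}\in(0,t_2].$$
Choose $P<1$ with $Pt_2<t^\star<Pt_1$. Then $\mathcal D_n(Pt_2)=o(n)$, and there is an $R>0$ such that $\mathcal D_n(Pt_1)\ge2Rn$ for infinitely many $n$.

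Fix such an $n$. Consider the memoryless channel whose input letter is a field $\mathcal V$ and whose output is $\sqrt{Pt_1}\,\mathcal V(r)+w$, with a fresh key in each use. Assign $\lfloor N/n\rfloor$ independent fields to each message, and pad the signal with zeros. This is a model of order two with key load at most $\mu+1$.

As $N\to\infty$, its expected error probability at rate $R$ vanishes by the random coding theorem. Its power converges to $P$ in probability. Its expected leakage is at most $(N/n)\mathcal D_n(Pt_2)$, since $I(M;y_2)\le\mathbb E_MD(p_{y_2|M}\|\tilde q)$ for any density $\tilde q$.

Hence, for all large $N$, some realization meets the power constraint, has error probability at most $1/n$, and leaks at most $2(N/n)\mathcal D_n(Pt_2)$. Let $n$ grow slowly with $N$. ∎

Since $C_\lambda$ is nondecreasing in $\lambda$, part 2 of Theorem 1 follows.

### C. Higher-Order Generative Models

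At large orders, a key of rate only slightly above $\mathcal C(t_2)$ makes the eavesdropper's observation look like white noise.

**Proposition 4 (Covering by a Gaussian field).** There are $c_1>0$ and $\lambda_0\ge3$, depending only on $t_2$, with the following property. For fixed $\lambda\ge\lambda_0$ and
$$L=\big\lceil N(\mathcal C(t_2)+3c_1\varepsilon_\lambda)/\log2\big\rceil,$$
the pure field of order $\lambda$ satisfies $\mathcal D_N(t_2)=O(N^{1-\lambda/2})$.

*Proof.* See Appendix C. ∎

**Proposition 5.** For $\lambda\ge\lambda_0$, every rate $0<R<C_{\rm W}-3c_1\varepsilon_\lambda$ is achievable at order $\lambda$, with total leakage $I(M;y_2)=O(N^{1-\lambda/2})$.

*Proof.* Take $L$ from Proposition 4, and fix $\eta>0$ and $P<1$. By Hoeffding's inequality and a union bound, the messages can be represented by vectors $s_m\in\{\pm1\}^K$ with $K=O(N)$ and $|\langle s_m;s_{m'}\rangle|\le\eta$ for $m\ne m'$. With independent standard Gaussian coefficients, set
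$$\mathcal W_n(s,r)=\frac1{\sqrt{KL^\lambda}}\sum_{k,\ell_1,\dots,\ell_\lambda}J^n_{k,\ell_1,\dots,\ell_\lambda}\,s_k\,r_{\ell_1}\cdots r_{\ell_\lambda},\qquad x=\sqrt P\,\mathcal W(s_M,r).\tag{9}$$
This field has covariance $\langle s;s'\rangle\langle r;r'\rangle^\lambda$.

*Secrecy.* For each $m$, $\mathcal W(s_m,\cdot)$ is a pure field of order $\lambda$. The expected leakage is therefore at most $\mathcal D_N(Pt_2)\le\mathcal D_N(t_2)$.

*Reliability.* Define $Z$ at SNR $Pt_1$. The decoder looks for the unique $m$ such that
$$\log Z(\mathcal W(s_m,u))>N(\mathcal C(Pt_1)-\eta)\quad\text{for some }u .$$
The transmitted pair passes this test with probability tending to one, by the law of large numbers. By (5) and Markov's inequality, some wrong message passes with probability at most
$$e^{NR}\,2^L\,e^{-N(\mathcal C(Pt_1)-\eta-t_1\eta)} .$$
This vanishes when $\eta$ is small and $P$ is close to one.

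The power converges to $P$ in probability. By Markov's inequality, one realization meets all three requirements. ∎

This proves the upper bound in (3) for $\lambda\ge\lambda_0$. Enlarging $c'$ covers the finitely many remaining orders.

## V. Comments on Wyner's Limit

### A. The Converse

We now prove the lower bound in (3). The argument does not use the bound on the key load.

Let $R$ be achievable at order $\lambda$, and put $\Delta=C_{\rm W}-R$. Define
$$a=\tfrac1NI(x;y_1),\qquad b=\tfrac1NI(x;y_2),$$
$$\bar{\mathcal I}(t)=\tfrac1N\mathbb E_M\mathcal I_{f_M}(t),\qquad\bar{\mathcal M}(t)=\tfrac1N\mathbb E_M\mathcal M_{f_M}(t).$$
Reliability and secrecy give, respectively,
$$R\le a-\bar{\mathcal I}(t_1)+o(1),\qquad b=\bar{\mathcal I}(t_2)+o(1).$$

The vector $y_2/\sqrt{t_2}$ has the law of $y_1/\sqrt{t_1}$ plus independent Gaussian noise of variance $1/t_2-1/t_1$. The entropy power inequality thus yields
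$$a\le g(b):=\tfrac12\log\Big(1+\frac{t_1}{t_2}(e^{2b}-1)\Big).$$
We have $b\le\mathcal C(t_2)$ and $g(\mathcal C(t_2))=\mathcal C(t_1)$. On $[0,\mathcal C(t_2)]$,
$$g'-1\ge c_0:=\frac{t_1-t_2}{t_2(1+t_1)} .$$
Hence $a-b\le C_{\rm W}-c_0(\mathcal C(t_2)-b)$. Combining these relations gives
$$c_0\big[\mathcal C(t_2)-b\big]+\big[\bar{\mathcal I}(t_1)-\bar{\mathcal I}(t_2)\big]\le\Delta+o(1),$$
where both brackets are nonnegative.

Put $\tau=(t_1-t_2)/\lambda$ and $t=t_2+\tau$. Since $\bar{\mathcal I}'=\bar{\mathcal M}/2$ is nonnegative and nonincreasing,
$$\bar{\mathcal I}(t)\ge\mathcal C(t_2)-\Delta/c_0-o(1),\qquad\bar{\mathcal M}(t)\le2\Delta/\tau+o(1).\tag{10}$$

Let $A=1+20t_1$ and $\theta=\theta_0+2A+12$. This choice ensures
$$\lambda\Big(\frac{\log2}\theta+\frac A{\theta^2}\Big)\le\mathcal C(t_2)\,\frac{\theta_0+2A}\theta=\mathcal C(t_2)\Big(1-\frac{12}\theta\Big).$$
Average (4) over the message, using $\mathbb E_M\operatorname{Var}f_M\le N$. Insert (10) and let $N\to\infty$ to obtain
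$$\frac{12\,\mathcal C(t_2)}\theta\le\Delta\left(\frac1{c_0}+\frac{12t_1\lambda\theta^{11}}{\tau\,\psi(t\theta+t)}\right).$$
Here $\theta=O(\lambda)$ and $t\theta+t=t_2\theta_0+O(1)$, with constants depending only on $t_1$ and $t_2$. Thus $1/\psi(t\theta+t)=O(\sqrt\lambda/\varepsilon_\lambda)$, and $\Delta\ge c\lambda^{-29/2}\varepsilon_\lambda$. This completes the proof of Theorem 1. ∎

### B. Connection to the Replica Predictions

The converse uses reliability only through $I(M;y_1)\ge NR-o(N)$. A vanishing fraction of wrong message labels also implies this, so the converse covers the overlap criterion of [1]. A public random model is covered by fixing a good realization. Consequently, the heuristic claim that a field of fixed order reaches $C_{\rm W}$, made in [1, Sec. V-A] and [2, Result 1], cannot hold exactly. No other choice of coefficients can restore it.

The proposal of [1] is nevertheless optimal in a precise sense. The Gaussian field (9) has polynomially many coefficients, and no polynomial model has a better gap exponent. Its total degree in $(s,r)$ is $\lambda+1$, and $\varepsilon_{\lambda-1}/\varepsilon_\lambda$ is constant. Hence (3) also holds if order means total degree in the key and the precoded message labels.

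## VI. Conclusions and Final Remarks

Nonlinearity in the key is necessary for a positive secrecy rate, and order two is sufficient. Beyond that, the gap to Wyner's limit falls exponentially with the order, at a rate set by the eavesdropper's SNR alone.

Several questions remain open. We have not determined the polynomial factor in (3) or the value of $C_2$. Our quadratic construction gives only weak secrecy, and our proof of $C_1=0$ uses the bounded key load. The decoders are exhaustive, so we do not know whether efficient decoding permits the same exponent.

## Appendix A: Derivation of the Error Floor

Write $v_k=\hat f(\{k\})$, and define the linear and nonlinear weights
$$W_f=\sum_k\|v_k\|^2,\qquad U_f=\sum_{|S|\ge2}|S|\,\|\hat f(S)\|^2 .$$
We first prove a bound that is effective for nearly linear maps. A random restriction then makes any low-degree map nearly linear.

### A. Nearly Linear Maps

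**Lemma 2.** For every $f$, $t>0$ and $\theta\ge12$,
$$\mathcal I_f(t)\le W_f\Big(\frac{\log2}\theta+\frac{1+17t}{\theta^2}\Big)+3t\theta^3U_f+\frac{6t\theta^6}{\psi(t\theta+t)}\mathcal M_f(t).$$

*Proof.* We drop the subscript $f$ and the argument $t$.

*Step 1: Bounding the information.* Let $P$ project onto the eigenspaces of $\sum_kv_kv_k^{\mathsf T}$ with eigenvalues at most $\theta^4$. Then $\operatorname{rank}P^\perp\le W/\theta^4$. Set
$$J=\{k:\|v_k\|^2\le\theta\},\qquad\beta=\sum_{k\in J}\|Pv_k\|^2 .$$
Given $r$, the vectors $Py$ and $P^\perp y$ are independent, so $\mathcal I\le I(r;Py)+I(r;P^\perp y)$. By (1), $\operatorname{Var}f\le W+U$, and $\log(1+a+b)\le\sqrt a+b$,
$$I(r;P^\perp y)\le\frac{\sqrt t\,W}{2\theta^2}+\frac{tU}2 .$$
Independence of the labels gives $I(r;Py)\le\sum_kI(r_k;Py|r_{[L]\setminus k})$. At most $W/\theta$ indices lie outside $J$, and each contributes at most $\log2$. By (1), an index $k\in J$ contributes at most
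$$\frac t2\Big(\|Pv_k\|^2+\sum_{S\ni k,\,|S|\ge2}\|\hat f(S)\|^2\Big).$$
Therefore
$$\mathcal I\le W\Big(\frac{\log2}\theta+\frac{\sqrt t}{2\theta^2}\Big)+tU+\frac{t\beta}2.\tag{11}$$

*Step 2: Grouping weak labels.* Give a set $T\subseteq J$ the weight $\sum_{k\in T}\|v_k\|^2$. Starting from singletons, merge two groups whenever both have weight at most $1/2$. This ends with at most $2W+1$ groups, and each group that is not a singleton has weight at most one.

Generate the key as $r_k=\epsilon_kz_T$ for $k$ in the group $T$, and as $r_k=\epsilon_k$ for $k\notin J$. All $\epsilon_k$ and $z_T$ are independent uniform signs. Put
$$v_T=\sum_{k\in T}\epsilon_kv_k,\qquad\Gamma=\sum_TPv_Tv_T^{\mathsf T}P .$$
Then $\mathbb E\Gamma\preceq\theta^4I$ and $\mathbb E\operatorname{tr}\Gamma=\beta$. Direct expansion shows that, for any vectors $a_k$,
$$\mathbb E\Big\|\sum_k\epsilon_ka_k\Big\|^4\le3\Big(\sum_k\|a_k\|^2\Big)^2.\tag{12}$$
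Since the $v_T$ are independent,
$$\mathbb E\operatorname{tr}\Gamma^2\le\operatorname{tr}\big[(\mathbb E\Gamma)^2\big]+\sum_T\mathbb E\|Pv_T\|^4\le(\theta^4+3\theta)\beta\le\tfrac32\theta^4\beta .$$

Let $Q$ project onto the eigenspaces of $\Gamma$ with eigenvalues in $(0,3\theta^4]$. Note that $QP=Q$. The vectors $u_T=Qv_T$ depend only on $\epsilon$ and satisfy
$$\sum_Tu_Tu_T^{\mathsf T}\preceq3\theta^4I,\qquad\mathbb E\sum_T\|u_T\|^2\ge\beta-\frac{\mathbb E\operatorname{tr}\Gamma^2}{3\theta^4}\ge\frac\beta2.\tag{13}$$

*Step 3: A genie for each group.* Reveal $\epsilon$ and all $z_{T'}$ with $T'\ne T$. Then $f(r)$ is a known vector plus $z_Td_T$, where $d_T=v_T+e_T$ is known. The term $z_Te_T$ collects the monomials of $f$ with $|S|\ge2$ and $|S\cap T|$ odd. Parseval's identity gives $\sum_T\mathbb E\|e_T\|^2\le U$.

By (2), any estimate of $u_T^{\mathsf T}f(r)$ from $y$ has conditional mean squared error at least $(u_T^{\mathsf T}d_T)^2\psi(t\|d_T\|^2)$. Apply this to $u_T^{\mathsf T}\mathbb E[f(r)|y]$, sum over $T$, and use (13):
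$$3\theta^4\mathcal M\ge\mathbb E\sum_T(u_T^{\mathsf T}d_T)^2\,\psi(t\|d_T\|^2).\tag{14}$$

Call $T$ *good* if
$$\|v_T\|^2\le\theta,\qquad\|u_T\|\ge2/\theta,\qquad\|e_T\|\le1/\theta .$$
Since $u_T^{\mathsf T}v_T=\|u_T\|^2$, a good group has $u_T^{\mathsf T}d_T\ge\|u_T\|/\theta$. It also has $\|d_T\|^2\le\theta+1$. The other groups contribute to $\mathbb E\sum_T\|u_T\|^2$ as follows.

- Only non-singletons can violate the first condition. By Cauchy–Schwarz and (12), such violations contribute at most $\theta^{-1}\sum_{|T|>1}\mathbb E\big[\|Pv_T\|^2\|v_T\|^2\big]\le3\beta/\theta\le\beta/4$.
- Violations of the second condition contribute at most $4(2W+1)/\theta^2$.
- Groups that satisfy the first condition and violate the third contribute at most $\theta^3U$, by Markov's inequality.

With (13) and (14), this gives
$$\frac\beta4\le\frac{3\theta^6\mathcal M}{\psi(t\theta+t)}+\frac{4(2W+1)}{\theta^2}+\theta^3U .$$
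Substitution into (11) proves the lemma up to an additive term $8t/\theta^2$.

To remove this term, apply the bound to $n$ copies of $f$ with independent keys and separate outputs. Each of $\mathcal I,\mathcal M,W,U$ is multiplied by $n$. Divide by $n$ and let $n\to\infty$. ∎

### B. Random Restriction

Put each index in a set $B$ independently with probability $\delta$. Fix the labels outside $B$ uniformly at random, and let $g$ be the resulting function of $r_B$.

Side information cannot increase the MMSE, so $\mathbb E\mathcal M_g\le\mathcal M_f$. For fixed $B$, the chain rule and independence give
$$I(r_B;y|r_{B^c})\ge\sum_{k\in B}I(r_k;y|r_1,\dots,r_{k-1}).$$
Averaging over $B$ yields $\mathbb E\mathcal I_g\ge\delta\mathcal I_f$.

For fixed $B$, we also have $\mathbb E\|\hat g(T)\|^2=\sum_{S:\,S\cap B=T}\|\hat f(S)\|^2$. For $|S|\le\lambda$, the variable $X=|S\cap B|$ satisfies $\Pr\{X=1\}\le\delta\lambda$ and $\mathbb E[X\mathbf 1\{X\ge2\}]\le\mathbb E[X(X-1)]\le\delta^2\lambda^2$. Hence
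$$\mathbb EW_g\le\delta\lambda\operatorname{Var}f,\qquad\mathbb EU_g\le\delta^2\lambda^2\operatorname{Var}f .$$
Apply Lemma 2 to $g$, take expectations, and divide by $\delta$. The choice $\delta=1/(\lambda\theta^5)$ gives (4). ∎

## Appendix B: Linear Models

### A. Identifying the Columns

For a matrix $A$ with columns $a_k$, let $\varphi_A(\xi)=\prod_k\cos(\xi^{\mathsf T}a_k)$. This is the characteristic function of $Ar$.

**Lemma 3.** For all $\Lambda,\alpha>0$ there is a $\delta>0$, independent of $N$ and $L$, with the following property. Suppose $A,A'\in\mathbb R^{N\times L}$ have operator norms at most $\Lambda$ and
$$\sup_{\|\xi\|\le1}|\varphi_A(\xi)-\varphi_{A'}(\xi)|\le\delta.\tag{15}$$
Then, for some signed permutation matrix $\Pi$, every column of $A-A'\Pi$ has norm at most $2\alpha$.

*Proof.* Set $n=\lceil8\Lambda^2/\alpha^2\rceil$ and $\kappa=\alpha/(2n)$.

*Step 1: Matrices with $n$ rows.* We claim that, for small enough $\delta$, condition (15) implies
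$$\Big|\sum_k\chi(a_k)-\sum_k\chi(a_k')\Big|<1\tag{16}$$
for every even, $\kappa^{-1}$-Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that vanishes on the ball of radius $\kappa$.

Otherwise, take counterexamples with $\delta\to0$. The functions $\varphi_A$ and $\varphi_{A'}$ are entire on $\mathbb C^n$ and bounded by $\exp(\Lambda^2\|\operatorname{Im}\xi\|^2/2)$. By Montel's theorem, both converge locally uniformly along a subsequence. The limits agree on the real unit ball, hence everywhere, and equal one at the origin. Thus every Taylor coefficient of $\log\varphi_A-\log\varphi_{A'}$ tends to zero.

All coefficients of $\log\cos$ of positive even degree are nonzero. It follows that $\sum_kp(a_k)-\sum_kp(a_k')\to0$ for each even polynomial $p$ with $p(0)=0$.

On the ball of radius $\Lambda$, the functions $\chi(a)/\|a\|^2$ are uniformly bounded and equicontinuous. Finitely many even polynomials therefore approximate all of them to any given uniform accuracy. Since $\sum_k\|a_k\|^2$ and $\sum_k\|a_k'\|^2$ are at most $n\Lambda^2$, the left side of (16) tends to zero uniformly in $\chi$. This is a contradiction.

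Decreasing $\delta$ if needed, the claim holds in every dimension up to $n$.

*Step 2: Arbitrary dimension.* Form a graph on the $2L$ columns of the two matrices, joining $b$ and $b'$ when $\min_\pm\|b\pm b'\|\le\kappa$. Let $\mathcal K$ be a component containing a column $a$ with $\|a\|\ge\alpha$, and put $u=a/\|a\|$.

By the operator norm bounds, at most $n$ columns $b$ satisfy $|u^{\mathsf T}b|\ge\alpha/2$. Let $E$ be their span. Every column within graph distance $n$ of $a$ is among them. Hence $|\mathcal K|\le n$ and $\mathcal K\subset E$. On $E$, define
$$\chi(v)=\big(1-\operatorname{dist}(v,\pm\mathcal K)/\kappa\big)_+ .$$
If $\chi(v)>0$, then $v$ is at distance less than $n\kappa$ from $\pm a$, so $|u^{\mathsf T}v|>\alpha/2\ge\kappa$. In particular, $\chi$ is admissible in Step 1.

Let $P_E$ project onto $E$. If a column $b$ has $\chi(P_Eb)>0$, then $|u^{\mathsf T}b|>\alpha/2$. Thus $b=P_Eb$, and so $b\in\mathcal K$. Therefore $\chi(P_Eb)$ is exactly the indicator of $b\in\mathcal K$.

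Apply (16) to $P_EA$ and $P_EA'$. It shows that $\mathcal K$ contains equally many columns of each matrix. Match them, with suitable signs, at distance at most $\alpha/2$. After all such components are treated, the remaining columns have norms below $\alpha$ and can be matched arbitrarily. ∎

### B. Proof of Proposition 2

We use two transportation inequalities.

- Marton [18]: a law on $\{\pm1\}^L$ at relative entropy $D$ from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{LD/2}$.
- Talagrand [19]: a law on $\mathbb R^N$ at relative entropy $D$ from $\mathcal N(0,I)$ can be coupled to it with expected squared distance at most $2D$.

Fix $\Lambda\ge1$ and put $\sigma=t_2^{-1/2}$. Write $X\simeq X'$ when $\mathbb E\|X-X'\|^2=o(N)$.

*Step 1: A posterior sample.* Put $w=w_2$. Draw $(M',r',w')$ as a conditionally independent copy of $(M,r,w)$ given $y_2$. Abbreviate $c=c_M$, $B=B_M$, $c'=c_{M'}$ and $B'=B_{M'}$. Then
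$$c+Br+\sigma w=c'+B'r'+\sigma w'.\tag{17}$$
By data processing,
$$I(M;M')+I(r,w;M'|M)\le I(y_2;M')=I(y_2;M)=o(N).\tag{18}$$
Thus the law of $(r,w)$ given $(M,M')$ has expected relative entropy $o(N)$ from its product prior.

Given $(M,M')$, couple $r$ to a uniform $\bar r$ by Marton's inequality. Given also $r$, couple $w$ to a standard Gaussian $\bar w$ by Talagrand's inequality, conditionally independently of $\bar r$. Then $(\bar r,\bar w)$ has the product law given $(M,M')$. Since $L=O(N)$, we have $r\simeq\bar r$ and $w\simeq\bar w$. By symmetry, construct $(\bar r',\bar w')$ in the same way.

*Step 2: Removing large singular values.* Let $G$ be the spectral projection of $B'B'^{\mathsf T}$ on $[0,\Lambda]$. Let $F$ be the spectral projection of $GBB^{\mathsf T}G$ on $(\Lambda^2,\infty)$. Then $H=G-F$ is a projection, and $G$ depends only on $M'$. We have $\|GB'\|^2\le\Lambda$ and $\|HB\|,\|HB'\|\le\Lambda$. The power constraint gives
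$$\mathbb E\operatorname{rank}G^\perp\le N/\Lambda,\qquad\mathbb E\operatorname{rank}F\le N/\Lambda^2 .$$
By (17),
$$H(c+B\bar r+\sigma\bar w)\simeq H(c'+B'\bar r'+\sigma\bar w').$$
Taking means given $(M,M')$ shows that $Hc\simeq Hc'$. Consequently,
$$Y:=H(B\bar r+\sigma\bar w)\simeq Y':=H(B'\bar r'+\sigma\bar w').$$

*Step 3: Matching the matrices.* Fix $\alpha>0$, and take $\delta$ from Lemma 3. Given $(M,M')$, choose a maximal orthogonal family $\xi_1,\dots,\xi_j$ in the range of $H$ with $\|\xi_i\|\le1$ and $|\varphi_B(\xi_i)-\varphi_{B'}(\xi_i)|>\delta$.

At each $\xi_i$, the conditional characteristic functions of $Y$ and $Y'$ differ by at least $\delta e^{-\sigma^2/2}$. By Bessel's inequality,
$$j\delta^2e^{-\sigma^2}\le\sum_i\mathbb E\big[(\xi_i^{\mathsf T}(Y-Y'))^2\,\big|\,M,M'\big]\le\mathbb E\big[\|Y-Y'\|^2\,\big|\,M,M'\big].$$
Hence $\mathbb Ej=o(N)$.

Let $H_0$ project onto the orthogonal complement of this family within the range of $H$. By maximality, $H_0B$ and $H_0B'$ satisfy (15). Let $\Pi=\Pi(M,M')$ be a signed permutation minimizing $\|H(B-B'\Pi)\|_F$. Lemma 3 gives
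$$\|H(B-B'\Pi)\|_F^2\le4\alpha^2L+4\Lambda^2j .$$
Since $\alpha$ is arbitrary and $L=O(N)$, the left side has expectation $o(N)$.

*Step 4: Simulating the signal.* Put $\tilde x=c'+B'\Pi\bar r$. The previous steps give
$$H(x-\tilde x)=H(c-c')+HB(r-\bar r)+H(B-B'\Pi)\bar r\simeq0 .$$
By (17),
$$F(x-\tilde x)\simeq F(B'\bar r'+\sigma\bar w'-\sigma\bar w-B'\Pi\bar r).$$
Each of these four terms has mean square at most $\Lambda\,\mathbb E\operatorname{rank}F$ or $\sigma^2\,\mathbb E\operatorname{rank}F$. Therefore
$$\mathbb E\|G(x-\tilde x)\|^2\le8(\Lambda+\sigma^2)N/\Lambda^2+o(N).$$

The vector $\Pi\bar r$ is uniform given $(M,M')$, so $\tilde x$ is independent of $M$ given $M'$. Take $w_1$ independent of all variables constructed above. Then
$$I(M;y_1)\le I(M;M')+I(x;y_1|M',\tilde x).$$
The first term is $o(N)$ by (18). Split the second along $G$ and $G^\perp$, and apply the two bounds in (1) respectively. With Cauchy–Schwarz, this gives
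$$\limsup_{N\to\infty}\frac{I(M;y_1)}N\le\frac{4t_1(\Lambda+\sigma^2)}{\Lambda^2}+\frac12\sqrt{\frac{t_1}\Lambda}.$$
Let $\Lambda\to\infty$. ∎

## Appendix C: Covering by a Gaussian Field

Write $t=t_2$, $\mu=L/N$, $\mu_0=\mathcal C(t)/\log2$ and $x=\mathcal V(r)$. Assume for now that $\lambda\ge3$ and $\mu_0\le\mu\le\mu_0+1/\lambda$. The constants $c_1,c_2,c_3$ below depend only on $t$.

Set $\phi_0=(\mu_0/(4t))^3<1$. Call $u$ *near* if $|\langle r;u\rangle|^\lambda\ge\phi_0$, and *far* otherwise. Split the average inside the logarithm in (7) accordingly as $Z_{\rm far}+Z_{\rm near}$. For $a\ge0$ and $b>0$,
$$\log(a+b)\le\log(1+b)+\frac{a-1}{1+b}\le a-1+2\log(1+b).$$
Hence
$$\mathcal D_N(t)\le(\mathbb EZ_{\rm far}-1)+2\,\mathbb E\log(1+Z_{\rm near}).\tag{19}$$

### A. Far Keys

Let $\omega=\langle r;u\rangle$ with $u$ uniform. A far key has $|\omega|^{\lambda-2}\le\phi_0^{1/3}$, so $Nt|\omega|^\lambda\le L\omega^2/4$. By (5) and $e^z-1\le ze^z$,
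$$\mathbb EZ_{\rm far}-1\le Nt\,\mathbb E\big[|\omega|^\lambda e^{L\omega^2/4}\big]=O(N^{1-\lambda/2}).\tag{20}$$
The last step uses $\Pr\{\sqrt L|\omega|>z\}\le2e^{-z^2/2}$.

### B. Near Keys

Define
$$S=\sum_{u\ \rm near}\sqrt{Z(\mathcal V(u))/Z(x)} .$$
Then $Z_{\rm near}\le2^{-L}Z(x)S^2$.

A key at Hamming distance $j\le L/2$ from $r$ or $-r$ has $|\omega|^\lambda\le e^{-s_j}$, where $s_j=2\lambda j/L$. If it is near, then $s_j\le\bar s:=\log(1/\phi_0)$. By (6),
$$\mathbb ES\le2\sum_{j:\,s_j\le\bar s}\binom Lje^{-N\gamma(s_j)},\qquad\gamma(s)=\frac12\log\Big(1+\frac t2(1-e^{-s})\Big).$$
The function $\gamma$ is smooth and positive for $s>0$, with $\gamma(0)=0$ and $\gamma'(0)=t/4$. Thus, for some $c_2$,
$$\gamma(s)\ge\max\{ts/4-c_2s^2,\;s/c_2\}\qquad\text{on }[0,\bar s].$$

If $s_j\le1/\lambda$, then
$$N\gamma(s_j)\ge j\Big(\frac{\lambda t}{2\mu}-\frac{2c_2}\mu\Big)\ge j\Big(\frac{\lambda t}{2\mu_0}-c_3\Big).$$
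Since $e^{-\lambda t/(2\mu_0)}=\varepsilon_\lambda$, these terms sum to at most $(1+e^{c_3}\varepsilon_\lambda)^L\le e^{c_1N\varepsilon_\lambda}$, where $c_1=(\mu_0+1)e^{c_3}$.

If $s_j>1/\lambda$, then $\binom Lj\le(eL/j)^j\le(2e\lambda^2)^j$. These terms sum to at most
$$\sum_{j\ge1}\Big(2e\lambda^2e^{-2\lambda/(c_2(\mu_0+1))}\Big)^j,$$
which is at most one for $\lambda\ge\lambda_0(t)$. Altogether,
$$\mathbb ES\le4e^{c_1N\varepsilon_\lambda}.$$

Now take $L$ as in Proposition 4. After increasing $\lambda_0$, the assumption $\mu\le\mu_0+1/\lambda$ holds for all large $N$.

The variable $\log Z(x)$ is a sum of $N$ i.i.d. terms with mean $\mathcal C(t)$ and a moment generating function that is finite near zero. For small $a>0$, Hölder's inequality therefore gives
$$\mathbb EZ_{\rm near}^a\le2^{-aL}\big(\mathbb EZ(x)^{a/(1-2a)}\big)^{1-2a}(\mathbb ES)^{2a}\le4^{2a}\exp\big\{-N\big(ac_1\varepsilon_\lambda-O(a^2)\big)\big\}.$$
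Fix $a$ small enough that this decays exponentially in $N$. Since $\log(1+z)\le z^a/a$, so does the last term in (19). Together with (20), this proves Proposition 4. ∎
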